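\documentclass[envcountsect,envcountsame,runningheads]{llncs}

\newcommand{\BWTs}{\ensuremath{\mathrm{BWT}(s)}}

\begin{document}

\title{Simpler Proofs of Bounds for Compression in Streaming Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Gagie determined in which of five streaming models a deterministic algorithm with polylogarithmic memory and passes can store a string $s$ of length $n$, over an alphabet of constant size $\sigma$, in \(O(n H_k(s) + \sigma^k \log n)\) bits. He ruled this out in the Standard, Multipass and W-Streams models by a nearly tight tradeoff between memory and redundancy, and achieved it in the StreamSort and Read-Write models with the Schindler and Burrows-Wheeler Transforms. We give short, self-contained proofs of these theorems that use no transform, no De Bruijn sequences and no Kolmogorov complexity. All the upper bounds come from one elementary code, and all the lower bounds from one substitution argument applied to repetitions of a random string. In the last two models our tapes have polynomial rather than nearly linear length, as his definitions and theorems allow.
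\end{abstract}

\section{Introduction} \label{sec:intro}

A compressor that cannot hold its input in memory has to scan it, and how well it compresses depends on what else it may do with the data. Gagie~\cite{Gag07} compared five models:
\begin{description}
\item[1. Standard:] We read the input once, from left to right. The output is write-only.
\item[2. Multipass:] We may read the input several times, but may not change it.
\item[3. W-Streams:] Each pass reads the tape and writes a new one, at most a constant factor longer. The last tape is the output.
\item[4. StreamSort:] In addition, we may stably sort the records on the tape, which counts as \(O(1)\) passes.
\item[5. Read-Write:] We have a constant number of read-write tapes, one of which initially holds the input, and a write-only output.
\end{description}
Only memory and passes are counted. Time is unrestricted, and a tape may keep growing from pass to pass.

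Let $s$ be a string of length $n$ over an alphabet of constant size $\sigma$, let \(H_k(s)\) be its $k$th-order empirical entropy, and let $c$ and $\epsilon$ be constants with \(0 < \epsilon < c < 1 - \epsilon\). The main result of~\cite{Gag07}, which concerns deterministic algorithms, consists of a tradeoff, (A) and (B), and a way around it, (C):
\begin{description}
\item[(A)] With one pass and \(O(n^c)\) bits of memory, \(n H_k(s) + O(\sigma^k n^{1-c+\epsilon})\) bits suffice to store $s$, for all $k$ at once.
\item[(B)] In the first three models, with \(O(n^c)\) bits of memory and \(\log^{O(1)} n\) passes, neither an encoder nor a decoder can always achieve \(O(n H_k(s) + \sigma^k n^{1-c-\epsilon})\) bits.
\item[(C)] With \(O(\log n)\) bits of memory, \(1.8 n H_k(s) + O(\sigma^k \log n)\) bits suffice for all $k$ at once. Encoding takes \(O(\log n \log \log n)\) passes in the StreamSort model, and encoding and decoding take \(O(\log^2 n)\) passes in the Read-Write model.
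\end{description}

The earlier proofs we know rest on substantial outside results. Those of (A) and (B)~\cite{Gag07a,Gag07,Gag12} use Gupta, Grossi and Vitter's analysis~\cite{GGV08} of the Burrows-Wheeler Transform~\cite{BW94} (BWT) and the enumeration of De Bruijn sequences. The proof of (C) uses Gagie and Manzini's analysis of distance coding~\cite{GM07a}, together with algorithms for the Schindler Transform, the BWT and its inverse. Gagie~\cite{Gag12} later found a shorter route in the Read-Write model, taking \(O(\log n)\) passes: compute the BWT in logarithmic space and invoke a general simulation of space by head reversals~\cite{CY91,HS08}. That route still needs the analysis of a BWT-based compressor.

In this paper we prove (A), (B) and (C) from Gibbs' and Markov's inequalities alone. For the upper bounds, we observe that there is no need to bring characters with equal contexts together. A coder that may rescan its input can look up each frequency when it needs it. Rescanning is free when a block fits in memory, which gives (A), and $P$ scans become a single scan once the tape has been doubled \(\log P\) times, which gives (C). For the lower bounds, we observe that the hard strings need only small entropy, not zero entropy. A union bound then replaces the enumeration of De Bruijn sequences.

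Several ingredients are borrowed, although we prove all that we use of them. Our code is the usual table of counts followed by a variant of Boncelet's block arithmetic coding~\cite{Bon93}. Cutting $s$ into blocks, and substituting one period for another in a computation, come from~\cite{Gag07,GM07b}. Viewing a computation as a relation between strings and encodings, regardless of direction, is familiar from automatic complexity~\cite{KS17}. Gagie~\cite{Gag06} bounded the empirical entropy of random strings by birthday arguments, for fixed $k$ and growing alphabets. Repeated doubling drives the simulations in~\cite{CY91,HS08}; since we have logarithmic memory, we can double just the input and need no table of configurations.

We describe the code in Section~\ref{sec:prelims}, and prove (A) in Section~\ref{sec:standard} and (B) in Section~\ref{sec:multipass}. In Section~\ref{sec:sort} we prove (C), with coefficient \(5/3\) and \(O(\log n)\) passes, for encoding and decoding in both models. The price is paid in resources the theorems do not bound: our algorithms are slower than those in~\cite{Gag07}, and for (C) our tapes hold \(O(n^2 \log n)\) bits rather than a nearly linear number.

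\section{Preliminaries} \label{sec:prelims}

We keep the assumptions above, write \(s = s_1 \cdots s_n\), and take \(\sigma \geq 2\) and logarithms to base 2. A \emph{code} is an injective map from strings to binary strings; an \emph{encoder} computes it and a \emph{decoder} inverts it.

The \emph{context} of a position \(i > k\) is \(s_{i-k} \cdots s_{i-1}\). Let $n_w$ be the number of positions with context $w$, and let $n_{wa}$ be the number of them that hold the character $a$. If position $i$ has context $w$, let \(q_i = n_{w s_i} / n_w\). By definition,
\begin{equation} \label{eq:entropy}
n H_k(s) = \sum_{|w| = k} \; \sum_{a : n_{wa} > 0} n_{wa} \log \frac{n_w}{n_{wa}} = \sum_{i = k+1}^{n} \log \frac{1}{q_i}\,.
\end{equation}
Gibbs' inequality says that the inner sum for $w$ cannot decrease if we replace the probabilities \(n_{wa}/n_w\) by another distribution. Taking the uniform distribution shows that $w$ contributes at most \(n_w \log \sigma\). Also, if we cut $s$ into blocks $b$, then
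\begin{equation} \label{eq:blocks}
\sum_b |b| H_k(b) \leq n H_k(s)\,,
\end{equation}
because replacing each block's probabilities by those of $s$ turns the left side into a subsum of the last sum in~(\ref{eq:entropy}).

\begin{lemma} \label{lem:code}
For \(n \geq 2\), we can encode and decode $s$ within either of the following bounds, each holding for all $k$ at once:
\begin{description}
\item[(a)] \(n H_k(s) + O(\sigma^k \log n)\) bits, using one pass and \(O(n)\) bits of memory;
\item[(b)] \(\frac{5}{3} n H_k(s) + O(\sigma^k \log n)\) bits, using \(O(n \log n)\) passes and \(O(\log n)\) bits of memory in the Multipass model.
\end{description}
Both encodings are self-delimiting and have \(O(n)\) bits.
\end{lemma}

\begin{proof}
First fix \(k \leq \log_\sigma n\) and an integer word length $W$ with \(2 \log n < W = O(n)\). The encoder writes a self-delimiting header of \(O(\sigma^k \log n)\) bits containing $n$, $k$, $W$, the first $k$ characters and all the counts $n_{wa}$. It keeps an interval $I$ of integers, initially \([0, 2^W)\), and treats each position \(i > k\) in turn, with context $w$, as follows.
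\begin{enumerate}
\item If \(|I| < n^2\), write \(\min I\) as a $W$-bit word and reset $I$ to \([0, 2^W)\).
\item From the left end of $I$, mark off consecutive subintervals of lengths \(n_{wa} \lfloor |I| / n_w \rfloor\), one for each character $a$. Replace $I$ by the subinterval for $s_i$.
\end{enumerate}
At the end it writes \(\min I\) once more. The decoder maintains the same interval, reading a word at the start and at each reset. Between resets the intervals are nested, so $s_i$ is the character whose subinterval contains the current word.

In step 2 we have \(|I| / n_w \geq n\), so \(|I|\) is multiplied by a factor between \((1 - 1/n) q_i\) and 1; in particular, $I$ is never empty. Since \((1 - 1/n)^n \geq 1/4\), the product of all these factors is at least \(2^{-n H_k(s) - 2}\), by~(\ref{eq:entropy}). Each reset follows a decrease of \(|I|\) from $2^W$ to below $n^2$, so the number $t$ of resets satisfies
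\begin{equation} \label{eq:resets}
t \, (W - 2 \log n) \leq n H_k(s) + 2\,.
\end{equation}
The words take \((t + 1) W\) bits. For (a), use the least \(W > 2 \log n\) that causes no reset; by~(\ref{eq:resets}) it is at most \(n H_k(s) + 2 \log n + 3\). For (b), use \(W = \lceil 5 \log n \rceil\); then \(W - 2 \log n \geq 3W/5\), so \(t W \leq \frac{5}{3} (n H_k(s) + 2)\).

The interval, the current word, the current context, its $\sigma$ counts and a few counters fit in \(O(W)\) bits. Any character, word or count can be fetched with one scan: the encoder recounts in $s$, and the decoder looks in the header. There are at most $n$ positions and \(\sigma^{k+1} \leq \sigma n\) counts in the header, so \(O(n)\) scans suffice. For (a), we load the input and do the scans in memory.

Finally, the encoder tries every \(k \leq \log_\sigma n\) without writing anything, and then uses the one that gives the shortest encoding. This proves the bounds for those $k$. The bound for \(k = 0\) shows that the encoding has \(O(n)\) bits, which covers the remaining $k$, since for them \(\sigma^k > n\). \qed
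\end{proof}

\section{The Standard model} \label{sec:standard}

Applying the code block by block gives (A), which is Theorems 3.1 and 4.1 of~\cite{Gag07}. We need not know $n$ in advance.

\begin{theorem} \label{thm:upper}
In the Standard model, \(O(n^c)\) bits of memory suffice to encode $s$ in, and decode it from, \(n H_k(s) + O(\sigma^k n^{1-c+\epsilon})\) bits for all $k$ at once. The same encoder works in one pass in the Multipass and W-Streams models.
\end{theorem}

\begin{proof}
Fix a rational $\gamma$ with \(c - \epsilon < \gamma \leq c\). We cut $s$ into blocks so that the block starting at position $i$ has length \(\lceil i^\gamma \rceil\), unless $s$ ends first. We encode and decode the blocks one at a time by Lemma~\ref{lem:code}(a), in \(O(n^c)\) bits of memory. (A block of one character is written out after its length.)

At most \(1 + 2^{j(1-\gamma)}\) blocks start in \([2^j, 2^{j+1})\), so there are \(O(n^{1-\gamma})\) blocks. By~(\ref{eq:blocks}), the encoding has at most \(n H_k(s) + O(\sigma^k n^{1-\gamma} \log n)\) bits, and \(n^{1-\gamma} \log n = O(n^{1-c+\epsilon})\). It also has \(O(n)\) bits, as the W-Streams model requires. \qed
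\end{proof}

The lower bounds for this model are the one-pass case of those in the next section.

\section{The Multipass and W-Streams models} \label{sec:multipass}

In this section $n$ is large and
\[m = \lceil n^{c + \epsilon/4} \rceil\,, \qquad k = \lceil (c + \epsilon/2) \log_\sigma n \rceil\,,\]
so \(2k < m \leq n\). We choose a string $d$ of length $m$ uniformly at random and let $s$ be the first $n$ characters of \(d d d \cdots\). We show that $s$ usually has small entropy but a long encoding.

\begin{lemma} \label{lem:random}
The expected value of \(n H_k(s)\) is at most \(n m \sigma^{-k} \log \sigma = O(n^{1 - \epsilon/4})\).
\end{lemma}

\begin{proof}
Call a position \emph{ambiguous} if another position with the same context holds a different character. A context that is always followed by the same character contributes nothing to~(\ref{eq:entropy}), so \(n H_k(s)\) is at most \(\log \sigma\) times the number of ambiguous positions.

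Write $d$ around a circle, so that each position's context is an arc of $k$ characters. Positions congruent modulo $m$ hold the same character, so the arc of an ambiguous position must match one of the other \(m - 1\) arcs. Two distinct arcs match with probability $\sigma^{-k}$. To see this, cut the circle at a point outside both and reveal the characters from left to right; each character of the later arc must equal one already revealed. Thus each position is ambiguous with probability at most \(m \sigma^{-k}\). \qed
\end{proof}

\begin{lemma} \label{lem:strips}
Suppose a code has an encoder or a decoder in one of the first three models that uses \(O(n^c)\) bits of memory and at most \(p = \log^{O(1)} n\) passes, even with no limit on the growth of the tape. Then, with probability \(1 - o(1)\), the encoding of $s$ has \(\Omega(n/p)\) bits.
\end{lemma}

\begin{proof}
We start with the W-Streams model, of which the Standard model is the one-pass case. We divide each pass into steps that read or write at most one symbol. (End markers count as symbols, and the configuration records whether they have been read and written.) A \emph{cut} of a run is a choice of one moment in each pass, such that what each pass has written by its moment is exactly what the next pass has read by its own. A position on the first or last tape determines a cut: work forwards or backwards through the passes, always taking the first moment at which the head reaches the required position. Later positions never give earlier moments.

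Take the run that turns $s$ into its encoding, or the encoding into $s$, and cut it at the boundaries of the \(\lfloor n/m \rfloor\) complete copies of $d$. The \emph{strip} between consecutive cuts links a copy of $d$ to a piece of the encoding, and these pieces do not overlap. A strip's \emph{signature} consists of its piece of the encoding and the configurations along its two cuts.

The signature determines $d$. Indeed, suppose the runs for $d$ and \(d' \neq d\) contain strips with the same signature. In the run for $d$, replace the one strip by the other, pass by pass. The configurations agree at the cuts and each pass still reads what the previous one wrote, so the result is a legal run. The encoding is unchanged, but one copy of $d$ in $s$ has become $d'$. So either an encoder gives two strings the same encoding, or a decoder has two outputs on the same input; both are impossible.

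Only \(2^{m/2 + O(p n^c)} = o(\sigma^m)\) signatures have a piece shorter than \(m/2\) bits. Hence, for all but an \(o(1)\) fraction of the strings $d$, every piece has at least \(m/2\) bits and the encoding has at least \(\lfloor n/m \rfloor m/2 \geq n/4\) bits.

The Multipass model reduces to the W-Streams model if we lengthen encodings by a factor of \(O(p)\). An encoder can keep $s$ on the tape, insert each output bit at the head's position, labelled with the number of the pass, and drop $s$ at the end; the result determines the original encoding. A decoder needs only one pass if it is given $p$ delimited copies of the encoding. \qed
\end{proof}

Together the lemmas give (B), which is Theorems 3.2, 3.3, 4.2 and 4.3 of~\cite{Gag07}.

\begin{theorem} \label{thm:lower}
Let \(k = \lceil (c + \epsilon/2) \log_\sigma n \rceil\). A code that stores every string $s$ in \(O(n H_k(s) + \sigma^k n^{1-c-\epsilon})\) bits has neither an encoder nor a decoder in the Standard, Multipass or W-Streams model with \(O(n^c)\) bits of memory and \(\log^{O(1)} n\) passes.
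\end{theorem}

\begin{proof}
We have \(\sigma^k n^{1-c-\epsilon} = O(n^{1-\epsilon/2})\). By Lemma~\ref{lem:random} and Markov's inequality, with probability at least \(1/2\) the code stores our random $s$ in \(O(n^{1-\epsilon/4})\) bits. This is \(o(n/p)\) for any \(p = \log^{O(1)} n\), so Lemma~\ref{lem:strips} rules out such an encoder or decoder. \qed
\end{proof}

Gagie also deduced that the BWT is out of reach in these models~\cite[Theorem 4.4]{Gag07}; see~\cite{FGM12} for a sharper bound. This too needs no analysis of its compression. Recall that \BWTs\ is obtained by appending a smallest character $\#$ and sorting the \(n + 1\) characters by what precedes them, read backwards and cyclically.

\begin{corollary}
In the first three models, no algorithm with \(O(n^c)\) bits of memory and \(\log^{O(1)} n\) passes computes the BWT, and none inverts it.
\end{corollary}

\begin{proof}
In our periodic $s$, the $m$ characters before a position \(i > m\) form one of at most $m$ strings, and they determine \(s_i = s_{i-m}\). These positions therefore form at most $m$ runs of equal characters in sorted order, and each of the other \(m + 1\) positions adds at most two runs. So run-length coding stores \BWTs\ in \(O(m \log n) = o(n/p)\) bits. Runs can be encoded or decoded on the fly with \(O(\log n)\) bits of memory, so either algorithm would contradict Lemma~\ref{lem:strips}. \qed
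\end{proof}

\section{The StreamSort and Read-Write models} \label{sec:sort}

All we need from these models is the ability to duplicate the tape. The following theorem implies (C), which is Theorems 5.2 and 6.1 of~\cite{Gag07}.

\begin{theorem} \label{thm:sort}
In the StreamSort and Read-Write models, \(O(\log n)\) bits of memory and \(O(\log n)\) passes suffice to encode $s$ in, and decode it from, \(\frac{5}{3} n H_k(s) + O(\sigma^k \log n)\) bits for all $k$ at once. The tapes hold \(O(n^2 \log n)\) bits.
\end{theorem}

\begin{proof}
Let $A$ be the encoder or the decoder of Lemma~\ref{lem:code}(b). In one pass we find $n$, by counting or from the header, and append a separator to the input. Let \(P = O(n \log n)\) be a power of 2 that is at least $n$ and at least the number of passes $A$ makes.

We can replace the contents $x$ of the tape by $xx$ in \(O(1)\) passes. In the StreamSort model, we replace each symbol $a$ by the two records \((0, a)\) and \((1, a)\), sort stably by the first components, and erase those components. In the Read-Write model, we copy $x$ to a second tape and append that copy to the first.

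After \(\log P = O(\log n)\) doublings, the tape holds $P$ copies of the input. We now run $A$ in a single pass, moving on to the next copy whenever it would rewind. Its output has \(O(n) = O(P)\) symbols, so this pass also respects the limit on growth. \qed
\end{proof}

Although we did not need the BWT, the same doubling computes and inverts it in both models, with \(O(\log n)\) bits of memory, \(O(\log n)\) passes and tapes of polynomial length. It suffices to do each with \(O(\log n)\) bits of memory and polynomially many scans. As noted in~\cite{Gag12}, we find the $j$th character of \BWTs\ by trying each position and counting the positions that sort before it, comparing them one character at a time. To invert, we start at $\#$ and repeatedly apply the rule of~\cite{BW94}: if a character of \BWTs\ would be $j$th in a stable sort of \BWTs, then its cyclic successor in \(s\#\) is the $j$th character of \BWTs. Each application takes \(O(1)\) scans.

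\end{document}
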